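# Mesh-independent pathfollowing for control problems with complementarity constraints, with one convex quadratic program per step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parametric mathematical programs with complementarity constraints that arise from Euler discretization of optimal control problems with phase changes. The dynamics are continuous, with state-dependent kinks of max type, and the controls may have bounds. Such a program can fail to have a continuous path of B-stationary points on every fine mesh. We show that it can nevertheless be followed without branching.

We assume that the continuous-time problem has a continuous path of extremals with unique multipliers. Along it we require a Legendre condition, a sign condition at tangential contacts, and a second order condition that includes the curvature of the kinks. Trajectories may graze a phase boundary, slide along it, or switch infinitely often. For mesh size $h$, all nearby C-stationary points then lie within $O(h)$ of one another, and this order is sharp. One strictly convex quadratic program per parameter step contracts the distance to all of them, up to $O(h)$. Neither the step size nor the contraction factor depends on $h$. For kinks that do not degenerate at tangential contacts, the sign and second order conditions are also necessary for the growth inequality behind these results.

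**Keywords** Parametric optimization · Pathfollowing · Model predictive control · Complementarity constraints · Mesh independence

## 1 Introduction

This paper concerns the parametric optimal control problem

$$
\begin{aligned}
\min\ & c^Tx(1)\\
\text{s.t. }& \dot x=f(x,y,u),\quad x(0)=\xi(t),\quad u\in U,\\
&0\le y\perp y-Gx\ge0,
\end{aligned}
\tag{$\mathrm{OC}_0(t)$}
$$

and its Euler discretization with mesh size $h=1/N$,

$$
\begin{aligned}
\min\ & c^Tx_N\\
\text{s.t. }& x_{k+1}=x_k+hf(x_k,y_k,u_k),\quad x_0=\xi(t),\quad u_k\in U,\\
&0\le y_k\perp y_k-Gx_k\ge0,\qquad k=0,\dots,N-1 .
\end{aligned}
\tag{$\mathrm{OC}_h(t)$}
$$

Time is $s\in[0,1]$ and the parameter is $t\in[0,1]$. The function $f$ is $C^2$, $\xi$ is continuous, and $G\in\mathbb R^{n_y\times n_x}$ has full row rank. The set $U$ is a product of closed, possibly unbounded intervals with nonempty interior. For $h>0$ this is a parametric mathematical program with complementarity constraints (MPCC), with $n_yN$ complementary pairs.

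With $z=Gx$, the complementarity constraint says that $y=z_+:=\max(z,0)$. This is the usual description of a phase change. In a flash calculation, for instance, the vapor fraction is $z_+-(z-1)_+$, where $z$ solves the Rachford–Rice equation. Smooth running and terminal costs, and smooth nonlinear switching functions of the state, are included by adding states before discretizing.

Real-time model predictive control replaces a full solve by a few pathfollowing steps (Diehl et al. 2005; Zavala and Biegler 2009). Kungurtsev and Jäschke (2023) began the study of pathfollowing algorithms for MPCCs in order to bring this technique to processes with phase changes. They arrived at a tradeoff. A penalty method is cheap but has limited guarantees, and an active set method follows B-stationary points at the price of combinatorial branching.

We show that for $(\mathrm{OC}_h(t))$ the tradeoff disappears once accuracy is measured at the scale of the mesh. Our hypotheses, collected in Assumption 1, concern only the continuous-time problem. They are uniqueness of multipliers, a Legendre condition, a sign condition and a second order condition, along a continuous path of extremals. Under them we prove the following.

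1. A growth inequality holds uniformly in $h$ and under perturbations of the optimality system. For nondegenerate kinks, the sign and second order conditions are also necessary for it (Theorem 3.1).
2. Near the path, the C-stationary points of the MPCC form a set of diameter $O(h)$ that contains a local minimizer. Their costs differ by $O(h^2)$ (Corollary 3.2).
3. This set can be followed with one strictly convex quadratic program (QP) per step, with a step size and a linear rate independent of $h$. The contraction factor can be made arbitrarily small if there is no sliding, all switches are transversal, and none occurs at the final time (Theorem 4.1).

No branch is enumerated and no active set has to be identified. The MPCC need not satisfy MPCC-LICQ or a second order condition on its branches. It need not even have a continuous solution path.

### 1.1 Previous literature

Both algorithms of Kungurtsev and Jäschke (2023) follow continuous solution branches of a fixed MPCC. The analysis of the first assumes MPCC-LICQ, finitely many active set changes and a strong second order condition for the penalty problem. The analysis of the second assumes a procedure that identifies the active set.

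Nurkanović et al. (2026) treat a broader class of hybrid systems, including discontinuous dynamics, and bound the tracking error across solution jumps. Each of their steps solves a QP with complementarity constraints, and they argue that ordinary QPs do not suffice. Their analysis, which builds on Nurkanović (2026), concerns a fixed discretization under MPCC-LICQ. Theorem 4.1 shows that for our class, and to accuracy $O(h)$, convex QPs do suffice.

Mesh independence is classical for smooth problems (Allgower et al. 1986; Dontchev et al. 2000). For discontinuous dynamics, Stewart and Anitescu (2010) showed that fixed-step discretizations give incorrect gradients. One remedy is to move the mesh to the switches (Nurkanović et al. 2022). We keep the mesh fixed. Example 1 shows a related failure for continuous dynamics, one derivative higher.

Curvature terms carried by switching points are familiar from broken and bang-bang extremals (Osmolovskii and Maurer 2012; Christof and Wachsmuth 2018). Clason et al. (2020, 2022) derived such terms for a nonsmooth elliptic equation. Our functional $\Gamma$ is of this kind. The contribution here is an explicit formula for arbitrary contact sets, with an estimate that survives discretization. The limiting argument and the notion of uniform growth follow the pattern in Bonnans and Shapiro (2000). Keeping convex kinks inside a regularized subproblem is an idea from composite optimization; see Lewis and Wright (2016).

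## 2 Background

We identify grid functions with step functions on the cells $[kh,(k+1)h)$ and write $x(1)=x_N$. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A product of two vectors without a dot or transpose is componentwise. The letter $K$ denotes a generic constant. The value $h=0$ refers to the continuous-time problem, with derivatives in place of difference quotients.

### 2.1 Optimality conditions

Write $w=(x,y,u)$, $H(w,p)=p^Tf(w)$ and $\kappa=H_y(w,p)$. Let $\Theta(z)$ be the subdifferential of $z_+$. Its components are $\{0\}$, $[0,1]$ or $\{1\}$ according as $z_i<0$, $z_i=0$ or $z_i>0$.

A *trajectory with defect $r$* satisfies $x_0=\xi(t)$, $y=z_+$, $u\in U$ and

$$x_{k+1}=x_k+h\,(f(w_k)+r_k).\tag{1}$$

A *tuple $(w,p,\theta)$ with residuals $(r,q,e)$* is such a trajectory together with $\theta\in\Theta(z)$ and $p$ satisfying

$$p_{N-1}=c,\qquad p_{k-1}=p_k+h\,\big(H_x(w_k,p_k)+G^T(\theta_k\kappa_k)+q_k\big),\tag{2}$$

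$$e_k-H_u(w_k,p_k)\in N_U(u_k),\tag{3}$$

where $N_U$ is the normal cone.

For $h>0$, the tuples with zero residuals are exactly the C-stationary points with their multipliers (Scheel and Scholtes 2000). Indeed, the multipliers of $y_k\ge0$ and $y_k-z_k\ge0$ sum to $h\kappa_k$. They have a nonnegative product exactly when they can be written as $h(1-\theta_k)\kappa_k$ and $h\theta_k\kappa_k$ with $\theta_k\in[0,1]$.

A local minimizer is B-stationary, since the states are directionally differentiable in the controls and their derivatives solve the linearized complementarity system. A B-stationary point is C-stationary. To see this, apply to the linearized problem the theorem that local minimizers of MPCCs with affine constraints are M-stationary (Ye 2005).

An *extremal* is a tuple for $h=0$ with zero residuals and a continuous control. Along an extremal, $z$ is $C^1$.

### 2.2 Assumptions on the solution path

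Consider an extremal. A zero $s$ of $z_i$ is a *contact*. It is a *crossing* if $\dot z_i(s)\ne0$, and *tangential* otherwise.

The *switching set* $S_i$ consists of those $s$ for which $\int_I\theta_i>0$ and $\int_I(1-\theta_i)>0$ for every neighborhood $I$ of $s$ in $[0,1]$. It is a closed set of contacts. It contains every crossing in $(0,1)$ and almost every point where $0<\theta_i<1$. Put $S_i^*=S_i\cup\{1\}$ if $1$ is a crossing with $\kappa_i(1)<0$, and $S_i^*=S_i$ otherwise.

For $v\in L^2$, let

$$\dot\eta=f_x\eta+f_y(\theta\zeta)+f_uv,\qquad \eta(0)=0,\qquad \zeta=G\eta,\tag{4}$$

and define

$$
\Gamma(\zeta)=\sum_i\sum_{s\in S_i^*}\frac{\kappa_i(s)\,\zeta_i(s)^2}{|\dot z_i(s)|},\qquad
\Omega(v)=\int_0^1H_{ww}[(\eta,\theta\zeta,v)]^2\,ds+\Gamma(\zeta).\tag{5}
$$

Here $0/0=0$, and a positive number divided by zero is $+\infty$.

**Assumption 1** There are extremals $(w_t,p_t,\theta_t)$, $t\in[0,1]$, such that $t\mapsto(w_t,p_t)$ is continuous in the uniform norm. For some $\alpha>0$ and every $t$:

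- **(A1)** $(p_t,\theta_t)$ is the only multiplier pair for $w_t$, and $H_{uu}\succeq\alpha I$ on $[0,1]$.
- **(A2)** $\kappa_i(s)>0$ at every tangential contact $s$ of $z_i$.
- **(A3)** $\Omega(v)\ge\alpha\|v\|^2$ whenever the componentwise product $H_uv$ vanishes almost everywhere.

Under (A2), the contacts with $\kappa_i\le0$ form a compact set of isolated points. Hence $\Gamma$ has finitely many negative terms and is well defined in $(-\infty,\infty]$.

Uniqueness in (A1) is automatic if the contact sets have measure zero. Condition (A2) is the partial strict complementarity used by Kungurtsev and Jäschke (2023), imposed only at tangential contacts. Condition (A3) asks nothing of directions that move a tangential switching point, since $\Gamma=\infty$ for them.

### 2.3 Limits of nearby tuples

A trajectory is *$\delta$-close* if $\|u-u_t\|_\infty$ and $\|r\|_\infty$ are at most $\delta$. For a tuple we require the same of $\|p-p_t\|_\infty$, $\|q\|_1$ and $\|e\|_\infty$. A pair $(u,p)$ with $u\in U$ is $\delta$-close if $\|u-u_t\|_\infty$ and $\|p-p_t\|_\infty$ are at most $\delta$.

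A sequence of such objects is *vanishing* if $h\to0$, $t\to\bar t$ and $\delta\to0$. We omit the sequence index, mark the extremal at $\bar t$ by a bar, and assert inequalities only for sufficiently late members. Since $[0,1]$ is compact, an estimate that holds along every vanishing sequence holds for all $t$ once $\delta$ and $h$ are small.

Along a vanishing sequence, Gronwall's inequality gives $w\to\bar w$ uniformly. The piecewise linear interpolant $\tilde z$ of $z$, with $\tilde z=z$ for $h=0$, satisfies

$$\|z-\tilde z\|_\infty\le Kh,\qquad \|\dot{\tilde z}-\dot{\bar z}\|_\infty\to0.\tag{6}$$

Fix $\delta_1>0$ such that $\delta_1$-close trajectories stay in a compact set for small $h$, and $H_{uu}(x_t,y_t,u,p_t)\succeq\frac\alpha2I$ for $u$ within $\delta_1$ of $u_t$.

**Lemma 2.1** *Let Assumption 1 hold, $h\to0$ and $t\to\bar t$. Suppose that:*

- *$w$ is uniformly bounded and $\|w-\bar w\|\to0$;*
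- *$\theta_i\in[0,1]$, and $\theta_i\to\bar\theta_i$ almost everywhere on $\{\bar z_i\ne0\}$;*
- *$p$ satisfies (2) with $\|q\|_1\to0$;*
- *$e-H_u(w,p)\in N_{U'}(u')$, with $\|e\|\to0$ and $\|u'-\bar u\|\to0$.*

*Here $U'$ is either $U$ or, at node $k$, its intersection with a cube of fixed size centered at $\bar u(kh)$. Then $p\to\bar p$ uniformly and $\theta\rightharpoonup\bar\theta$ in $L^2$. If also $w$ is a trajectory, $r=e=0$, $u'=u$ and $\|u-\bar u\|_\infty\le\delta_1$, then $u\to\bar u$ uniformly.*

*Proof* By Gronwall's inequality, $p$ is bounded and within $o(1)$ of a function with a fixed Lipschitz constant. Along a subsequence, $p\to p^*$ uniformly and $\theta\rightharpoonup\theta^*\in\Theta(\bar z)$. These limits satisfy the adjoint equation.

The control condition reads $u'=\operatorname{proj}_{U'}(u'-H_u+e)$, and it passes to the limit in $L^2$. The cube is inactive at its center, so $-H_u(\bar w,p^*)\in N_U(\bar u)$. Now (A1) identifies the limits.

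For the last assertion, $x\to\bar x$ uniformly. Monotonicity of the normal cone gives
$$\big(H_u(w_k,p_k)-\bar H_u(kh)\big)\cdot\big(u_k-\bar u(kh)\big)\le0,$$
and the choice of $\delta_1$ finishes the proof. $\square$

## 3 Properties of the discrete solution set

### 3.1 A uniform growth inequality

**Theorem 3.1**

*(a) Under Assumption 1 there are $\delta,h_0,K>0$ with the following property. Let $t\in[0,1]$ and $0\le h\le h_0$. Let $(w,p,\theta)$ be a $\delta$-close tuple with residuals $(r,q,e)$, and let $w+\Delta w$ be a $\delta$-close trajectory with defect $r+\Delta r$. Then*

$$
\Phi:=c^T\Delta x(1)-\langle e,\Delta u\rangle+\langle q,\Delta x\rangle-\langle p,\Delta r\rangle
\ \ge\ \frac\alpha4\|\Delta u\|^2-K\big(h+\|\Delta r\|_1\big)^2.\tag{7}
$$

*(b) Conversely, consider an extremal with $f_{y_i}\ne0$ at every tangential contact of $z_i$. Suppose that the property in (a) holds around it for $h=0$ and some $\alpha,\delta,K>0$. Then it satisfies (A2), and (A3) with $\alpha/2$ in place of $\alpha$.*

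*Proof outline.* The quantity $\Phi$ consists of a smooth quadratic term, a term from the control bounds and a term from the kinks. Shifting $z$ by $\zeta$ changes the phase for a time of about $|\zeta|/|\dot z|$, which produces $\Gamma$. The lower bound on this time needs only weak convergence of $\theta$, so the contact set can be arbitrary. An upper bound is needed only at finitely many crossings.

*Proof of (a)* Put $D=(z+\Delta z)_+-\theta(z+\Delta z)$ and $g=H_u(w,p)-e$. Then $\Delta y=\theta\Delta z+D$, and $g\Delta u\ge0$ componentwise. Summation by parts in (1) and (2) gives
$$c^T\Delta x(1)=\langle p,\Delta f+\Delta r\rangle-\langle H_x+G^T(\theta\kappa)+q,\Delta x\rangle .$$
Taylor's formula therefore yields, as $\|\Delta w\|_\infty\to0$,

$$\Phi=\tfrac12\int H_{ww}(w,p)[\Delta w]^2+\langle\kappa,D\rangle+\langle g,\Delta u\rangle+o(\|\Delta w\|^2).\tag{8}$$

Componentwise, we also have

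$$0\le D=(1-\theta)(z+\Delta z)_++\theta(-z-\Delta z)_+\le(|\Delta z|-|z|)_+ .\tag{9}$$

Let $\gamma=\|\Delta u\|$ and $\epsilon=h+\|\Delta r\|_1$. If (a) fails, there is a vanishing sequence with $\Phi<\frac\alpha4\gamma^2-L\epsilon^2$ and $L\to\infty$.

*Step 1: a priori bounds.* Gronwall's inequality gives $\|\Delta x\|_\infty+\|\Delta w\|\le K(\gamma+\epsilon)$. Choose $\kappa_0>0$ such that $\bar\kappa_i>2\kappa_0$ at all tangential contacts. The contacts with $\bar\kappa_i\le2\kappa_0$ form a finite set $F_i$ of crossings.

On small intervals around $F_i$, (6) and (9) give $\int D_i\le K(\gamma+\epsilon)^2$. At every point outside these intervals, either $\kappa_i\ge\kappa_0$ or $D_i=0$. Consequently
$$\Phi\ge\kappa_0\|D\|_1+\|g\Delta u\|_1-K(\gamma+\epsilon)^2 .$$
It follows that $\gamma>0$ and

$$\epsilon=o(\gamma),\qquad \|D\|_1+\|g\Delta u\|_1=O(\gamma^2).\tag{10}$$

Pass to a subsequence with $\Delta u/\gamma\rightharpoonup v$. By (10), $\bar H_uv=0$. The functions $\Delta x/\gamma$ are uniformly within $o(1)$ of a bounded subset of $H^1$. We may thus assume that they converge uniformly to a continuous $\eta$ with $\eta(0)=0$. Put $\zeta=G\eta$.

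*Step 2: the kink term.* We claim that

$$\liminf\ 2\gamma^{-2}\langle\kappa,D\rangle\ge\Gamma(\zeta).\tag{11}$$

Fix a component, drop its index, and let $s_0$ be a contact. Suppose that $\zeta(s_0)>0$; the negative case is symmetric by (9). Choose $0<\beta_0<\beta_1<\zeta(s_0)<\beta_2$. On a small interval $I$ around $s_0$ we have $\beta_1\gamma\le\Delta z\le\beta_2\gamma$.

For an upper bound, let $s_0$ be a crossing and $0<\ell<|\dot{\bar z}(s_0)|$. After shrinking $I$, the function $\tilde z$ is monotone there with speed at least $\ell$. Moreover $D=0$ where $z>0$, and $D\le(z+\beta_2\gamma)_+$ elsewhere. Thus
$$\limsup\gamma^{-2}\int_ID\le\frac{\beta_2^2}{2\ell}.$$
At a crossing with $\zeta(s_0)=0$, (9) gives instead the bound $\sup_I\zeta^2/\ell$, which tends to zero as $I$ shrinks.

For a lower bound, let $s_0\in S$ and $\ell>|\dot{\bar z}(s_0)|$. After shrinking $I$, the speed of $\tilde z$ there is at most $\ell$. By (9), $D\ge(1-\theta)(z+\beta_1\gamma)_+$ on $I$. Lemma 2.1 gives $\int_I\theta\to\int_I\bar\theta>0$, so $z\ge0$ somewhere in $I$. Each member of the sequence falls into one of two cases.

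Case 1: $z\le-\beta_0\gamma$ somewhere in $I$. Then $\tilde z$ takes every value in $(-\beta_0\gamma+Kh,-Kh)$, and $\theta=0$ wherever it does. Hence $\int_ID\ge(\beta_0\gamma-2Kh)^2/(2\ell)$.

Case 2: $z>-\beta_0\gamma$ throughout $I$. Then $\int_ID\ge(\beta_1-\beta_0)\gamma\int_I(1-\theta)$. The last integral has a positive limit, while $\gamma\to0$.

Together the two cases give
$$\liminf\gamma^{-2}\int_ID\ge\frac{\beta_0^2}{2\ell}.$$

Now take, for each $i$, a finite set of contacts containing $F_i$, and surround its points by disjoint intervals. Outside these intervals $\kappa_iD_i\ge0$. Use the upper bound at points with $\bar\kappa_i\le0$. Use the lower bound at points of $S_i$ with $\bar\kappa_i>0$ and $\zeta_i\neq0$, and use $D_i\ge0$ at the remaining points. Shrinking the intervals and then exhausting $S_i$ by finite sets proves (11).

*Step 3: passage to the limit.* By (10) and (11), $\Gamma(\zeta)<\infty$. So $\zeta_i$ vanishes at the tangential points of $S_i$. There are only countably many crossings, hence $\zeta_i=0$ almost everywhere on $\{0<\bar\theta_i<1\}$. Where $\bar\theta_i\in\{0,1\}$, weak convergence of $\theta_i\in[0,1]$ implies strong convergence. Therefore $\theta\zeta\to\bar\theta\zeta$ in $L^2$.

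Also $D/\gamma$ is bounded and tends to zero in $L^1$. It follows that $\Delta y/\gamma\to\bar\theta\zeta$ in $L^2$, and that $\eta$ solves (4). The form $\int(\bar H_{uu}-\alpha I)[\cdot]^2$ is weakly lower semicontinuous. Hence (8), (11) and (A3) give
$$\liminf2\gamma^{-2}\Phi\ge\Omega(v)+\alpha(1-\|v\|^2)\ge\alpha ,$$
a contradiction. $\square$

*Proof of (b)* Mark the extremal by a bar. We build nearby tuples from the following data:

- $x$ near $\bar x$ in $C^1$, with the same initial value;
- $u\in U$ uniformly near $\bar u$, with $-\bar H_u\in N_U(u)$;
- $p$ near $\bar p$ in $W^{1,1}$, with $p(1)=c$;
- $\theta\in\Theta(z)$ near $\bar\theta$ in $L^1$.

Define $r$ and $q$ by (1) and (2), and put $e=H_u(w,p)-\bar H_u$. The residuals are small and $g=\bar H_u$. Since $G$ has full row rank, we can prescribe small changes of $z$ freely.

Suppose that $\bar\kappa_i(s_0)\le0$ at a tangential contact. Multiply $\bar z_i$ by a cutoff function that vanishes near $s_0$. This change can be made arbitrarily small in $C^1$. Subtract from $\bar p$ a small multiple of $f_{y_i}(\bar w(s_0))$ times a plateau function, whose total variation does not depend on its width. We obtain a $\delta/2$-close tuple with $z_i=0$ and $\kappa_i<0$ on an interval $I\subset(0,1)$.

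Take $\Delta u=0$ and $\Delta z=\pm\gamma\zeta$, where $\zeta_i$ is a smooth bump in $I$ and the other components vanish. The two values of $\langle\kappa,D\rangle$ sum to $\gamma\int\kappa_i|\zeta_i|<0$. All other terms in (7) and (8) are $O(\gamma^2)$. This contradiction proves (A2).

Next let $\bar H_uv=0$ and $\Omega(v)<\infty$, and let $\eta,\zeta$ solve (4). Then $\zeta_i$ vanishes on the compact set $T_i$ formed by $0$ and the tangential points of $S_i$. Replace $\zeta_i$ by $\operatorname{sign}(\zeta_i)(|\zeta_i|-\varepsilon')_+$ with $\varepsilon'$ small, smooth the result, and truncate $v$. For any $\varepsilon>0$ this gives $\hat\eta\in C^1$ with $\hat\eta(0)=0$, and a bounded $\hat v$ with $\bar H_u\hat v=0$, such that $\hat\zeta=G\hat\eta$ satisfies
$$\hat\zeta_i=0\text{ near }T_i,\qquad\|\hat\eta-\eta\|_{H^1}+\|\hat v-v\|\le\varepsilon,\qquad\Gamma(\hat\zeta)\le\Gamma(\zeta)+\varepsilon .$$

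On each component of $[0,1]\setminus S_i$, the function $\bar\theta_i$ is almost everywhere $0$ or almost everywhere $1$. Choose a smooth $\psi_i$ that vanishes with its derivative on $S_i\cup\{0\}$ and elsewhere has the sign of $2\bar\theta_i-1$. If $1\in S_i^*\setminus S_i$, modify $\psi_i$ so that it has the opposite sign near $1$.

Set $z=\bar z+\varepsilon_1\psi$ and $p=\bar p$. Keep $\theta=\bar\theta$, except near $1$ in the last case, where the crossing has moved into the interior. Where a component of $\bar H_u$ vanishes, move that component of $\bar u$ to distance at least $\varepsilon_1$ from its bounds.

The support of $\hat\zeta_i$ now contains finitely many contacts of $z_i$, all of them interior crossings. Apply (7) and (8) with $\Delta x=\gamma\hat\eta$ and $\Delta u=\gamma\hat v$. As $\gamma\downarrow0$, we have $\Delta y/\gamma\to\theta\hat\zeta$. Direct integration shows that each crossing contributes $\kappa_i\hat\zeta_i^2/|\dot z_i|$ to the limit of $2\gamma^{-2}\langle\kappa,D\rangle$. The limit of $\|\Delta r\|_1/\gamma$ is $O(\varepsilon)$ once $\varepsilon_1\to0$. Letting $\gamma$, $\varepsilon_1$ and $\varepsilon$ tend to zero in this order gives $\Omega(v)\ge\frac\alpha2\|v\|^2$. $\square$

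In the simplest situation, optimality alone excludes the wrong sign in (A2). Suppose that an extremal is a local minimizer in $L^\infty$ and has a single tangential contact $s_0$, belonging to $z_i$. Suppose also that some bounded $v$ with $u\pm v\in U$ has $\zeta_i(s_0)\ne0$.

If $\kappa_i(s_0)<0$, then (8) applied to $u\pm\gamma v$ forces $\|D\|_1=O(\gamma^2)$. Hence $\Delta z=\pm\gamma\zeta+O(\gamma^2)$, and the two values of $D_i$ sum to $(\gamma|\zeta_i|-|z_i|)_++O(\gamma^2)$. The integral of this sum is not $O(\gamma^2)$, because $z_i(s)=o(|s-s_0|)$. So $\kappa_i(s_0)\ge0$.

### 3.2 Clustering of stationary points

Let $\mathcal C_h(t)$ be the set of controls $u$ of C-stationary points of $(\mathrm{OC}_h(t))$ with $\|u-u_t\|_\infty\le\delta_*$. It includes all B-, M- and S-stationary points in that neighborhood.

**Corollary 3.2** *Under Assumption 1 there are $\delta_*,h_0,K>0$ such that the following hold for all $t\in[0,1]$ and $0<h\le h_0$.*

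1. *The set $\mathcal C_h(t)$ contains a local minimizer.*
2. *Any two members are within $Kh$ in $L^2$, and their costs differ by at most $Kh^2$.*
3. *As $h\to0$, all members and their adjoints converge to $(u_t,p_t)$, uniformly in $s$ and $t$.*

*Proof* Take $\delta_*<\delta_1$. By Lemma 2.1, if $\delta_*$ and $h_0$ are small, every member of $\mathcal C_h(t)$ with any of its multipliers is close enough for Theorem 3.1. Applying (7) to two members in both orders gives assertion 2.

Let $h\to0$ and $t\to\bar t$. Minimize the discrete cost over controls with $u_k\in U'$, where $U'$ is defined by a small fixed cube as in Lemma 2.1. On these controls, the discrete cost at $t$ and the continuous cost at $\bar t$ differ by $o(1)$ uniformly. Compare a minimizer $u$ with the sampled control $\bar u(kh)$, and use (7) for $h=0$ at the extremal. This gives $\|u-\bar u\|\to0$.

The minimizer is C-stationary for the smaller boxes, so Lemma 2.1 gives uniform convergence. The added bounds are therefore inactive, which proves assertion 1. By assertion 2, every member of $\mathcal C_h(t)$ converges to $\bar u$ in $L^2$. Lemma 2.1 then gives assertion 3. $\square$

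## 4 Algorithm

### 4.1 Description of the algorithm

Theorem 3.1 suggests two treatments of a kink. Near a slow contact we have $\kappa>0$, so the objective pushes $y$ down to $z_+$ and orthogonality can be dropped. Near a fast crossing we can freeze the phases, drop the sign constraints, and add the corresponding term of $\Gamma$ to the Hessian. The algorithm blends the two treatments continuously.

Given $(u,p)$ and a new parameter value $t$, compute the trajectory $w$ from $\xi(t)$ with zero defect. Set $\kappa=H_y(w,p)$ and $\dot z_k=(z_{k+1}-z_k)/h$. For $k\le N$, let $\theta_{ik}=1$ if $z_{ik}>0$ and $\theta_{ik}=0$ otherwise. With a threshold $\tau>0$ and $\chi(\cdot)=\min\{1,(\cdot-1)_+\}$, define

$$
\lambda_{ik}=\chi\Big(\frac{\kappa_{ik}}\tau\Big)\Big(1-\chi\Big(\frac{|\dot z_{ik}|}\tau\Big)\Big),\qquad
a_{ik}=\begin{cases}(1-\lambda_{ik})\,\kappa_{ik}/|\dot z_{ik}|,&\theta_{i,k+1}\ne\theta_{ik},\\0,&\text{otherwise.}\end{cases}\tag{12}
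$$

The subproblem has variables $(\eta,v,d)$. Write $\zeta=G\eta$ and $\omega=(\eta,\theta\zeta+d,v)$. For constants $\rho>0$ and $M\ge0$, with all derivatives evaluated at $(w,p)$, put
$$Q=\int\Big(H_{ww}[\omega]^2+M|v|^2+\rho|d|^2+\rho|H_uv|^2\Big)ds+\sum_{i,k}a_{ik}\zeta_{ik}^2 .$$
The QP is

$$
\begin{aligned}
\min\ &c^T\eta_N+\tfrac12Q\\
\text{s.t. }&\eta_0=0,\quad\eta_{k+1}=\eta_k+hf'(w_k)\omega_k,\quad u_k+v_k\in U,\\
&d\ge-\lambda\theta(z+\zeta),\quad d\ge\lambda(1-\theta)(z+\zeta)&&\text{in entries with }\lambda>0,\\
&d=0&&\text{in entries with }\lambda=0 .
\end{aligned}\tag{13}
$$

It has $O(N)$ variables and the usual stagewise structure, and the origin is always feasible. Convexity refers to the variables $(v,d)$, after elimination of $\eta$.

**Algorithm 1** Convex pathfollowing method

**Input:** constants $\tau,\rho,M$, parameter values $t_0,t_1,\dots$, and a pair $(u^0,p^0)$.

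For $j=0,1,\dots$:

1. Simulate $u^j$ from $\xi(t_{j+1})$ and compute (12), using $p^j$.
2. Solve (13).
3. Set $u^{j+1}=u^j+v$, and let $p^{j+1}$ be any optimal multiplier of the dynamics in (13).

### 4.2 Theoretical guarantees

**Theorem 4.1** *Let Assumption 1 hold. Choose $\tau$ sufficiently small and then $\rho$ sufficiently large. Choose $M$ and $\mu$ in one of two ways.*

*(i) Take $M$ sufficiently large and $\mu=(1+\alpha/(2M))^{-1/2}$.*

*(ii) Suppose that for every $t$ the contact sets have measure zero, every switching point is a crossing, and there is no crossing at $s=1$. Take $M=0$ and any $\mu\in(0,1)$.*

*Then there are $\delta_0,\Delta t,h_0,K>0$ with the following property. Let $0<h\le h_0$, let $t_j\in[0,1]$ satisfy $|t_{j+1}-t_j|\le\Delta t$, and let $(u^0,p^0)$ be $\delta_0$-close at $t_0$. Then every QP in Algorithm 1 is strictly convex, and*

$$\|u^{j+1}-\hat u\|\le\mu\,\|u^j-\hat u\|+Kh\qquad\text{for all }j\text{ and all }\hat u\in\mathcal C_h(t_{j+1}).\tag{14}$$

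*None of the constants depends on $h$.*

Thus $\lceil1/\Delta t\rceil$ convex QPs take the method from $t=0$ to $t=1$, however many complementarity constraints the mesh creates. A further $O(\log N)$ steps at $t=1$ bring it within $O(h)$ of a local minimizer and of every other nearby B-stationary point. Case (ii) still allows grazing contacts, at which a phase appears or disappears as $t$ varies.

*Proof outline.* We show that the QP is convex and has a small solution. We then read this solution as a tuple with residuals and apply Theorem 3.1. In case (ii), the weights $a$ cancel the only residual of first order. Finally we show that the iterates stay in the neighborhood where these estimates hold.

*Proof* By (A2) and compactness in $(t,s)$, for small $\tau$ every contact with $|\dot z_i|\le\tau$ has $\kappa_i\ge3\tau$. Call a crossing *fast* if $|\dot z_i|\ge\tau$. The functions $\dot z_t$ are equicontinuous, so Rolle's theorem bounds the number of fast crossings uniformly in $t$.

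In Steps 1–4 we consider one iteration along a vanishing sequence of pairs $(u,p)$. For any $\varepsilon\to0$, the nodes with $\lambda_i<1$ and $|z_i|\le\varepsilon$ accumulate only at fast crossings of $\bar z_i$. Near each of these, $z_i$ is monotone with speed at least $\tau/2$. Hence

$$\operatorname{meas}\{\lambda_i<1,\ |z_i|\le\varepsilon\}\le K(\varepsilon+h),\qquad\sum_{i,k}|a_{ik}|\le K,\tag{15}$$

where $K$ depends only on the path and $\tau$.

*Step 1: convexity.* We claim that $Q\ge\beta(\|v\|^2+\|d\|^2)$ for some $\beta>0$. Since $\|\eta\|_\infty\le K(\|v\|+\|d\|)$, (15) gives $Q\ge(M-K)\|v\|^2+(\rho-K)\|d\|^2$. This settles case (i).

In case (ii), suppose that the claim fails for arbitrarily small $\tau$ and arbitrarily large $\rho$. Then there is a vanishing sequence with $\tau\to0$, $\rho\to\infty$, $\|v\|^2+\|d\|^2=1$ and $\limsup Q\le0$.

The sets $S_i$ are finite in this case. Near each interior crossing there is exactly one change of $\theta_i$, and its weight tends to $\bar\kappa_i/|\dot{\bar z}_i|$. A crossing at $0$ contributes $o(1)$, since $\eta_0=0$. All other weights lie near tangential contacts and are nonnegative by (A2).

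Thus $Q\ge-K+\rho(\|d\|^2+\|H_uv\|^2)$, so $d\to0$ and $H_uv\to0$ in $L^2$. Pass to a weak limit $v^*$ of $v$, for which $\bar H_uv^*=0$. Since $\theta\to\bar\theta$ almost everywhere, the first two components of $\omega$ converge strongly. As in Theorem 3.1,
$$\liminf Q\ge\Omega(v^*)+\alpha(1-\|v^*\|^2)\ge\alpha,$$
a contradiction.

From now on $\tau$, $\rho$ and $M$ are fixed. By (A1), we may take $\rho$ so large that the integrand of $Q$ is also uniformly strongly convex in $(v_k,d_k)$ for fixed $\eta_k$.

*Step 2: the step is uniformly small.* Let $(\eta,v,d)$ solve (13). Put $z^+=z+\zeta$ and $D=(z^+)_+-\theta z^+$, so that $0\le D\le|\zeta|$. The two inequalities in (13) say that $d\ge\lambda D$. Summation by parts against $\bar p((k+1)h)$ gives
$$c^T\eta_N=\langle\bar\kappa,(\theta-\bar\theta)\zeta+d\rangle+\langle\bar H_u,v\rangle+o(1)\|\omega\| .$$

We bound the right side from below.

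- Where $\lambda=1$, we have $\bar\kappa>0$ and $(\theta-\bar\theta)\zeta+d\ge\bar\theta z-z_+=o(1)$.
- Where $\lambda<1$, we have $\bar\kappa d\ge0$. By (15), $\theta=\bar\theta$ there outside a set of measure $o(1)$.
- Everywhere, $\bar H_u\cdot v\ge\bar H_u\cdot(\bar u-u)=o(1)$.

Hence $c^T\eta_N\ge-o(1)(1+\|v\|+\|d\|)$. The optimal value is at most zero, so Step 1 gives $\|v\|+\|d\|+\|\eta\|_\infty\to0$.

Let $p^+$ be the new adjoint and put $\pi=H_w(w,p^+)+H_{ww}(w,p)\omega$. Where $\lambda>0$, the multipliers of the two inequalities are $h(1-\theta^+)(\pi_y+\rho d)$ and $h\theta^+(\pi_y+\rho d)$ for some $\theta^+\in\Theta(z^+)$. Elsewhere choose any $\theta^+\in\Theta(z^+)$. The remaining optimality conditions are $p^+_{N-1}=c$ and

$$p^+_{k-1}=p^+_k+h\Big[\pi_x+G^T\big(\theta\pi_y+\lambda(\theta^+-\theta)(\pi_y+\rho d)+a\zeta/h\big)\Big]_k,\tag{16}$$

$$-(\pi_u+Mv+\rho H_u^2v)\in N_U(u+v).\tag{17}$$

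Apply Lemma 2.1 with $\theta+\lambda(\theta^+-\theta)$ in place of $\theta$ and with $u'=u+v$. It gives $p^+\to\bar p$ uniformly.

For fixed $\eta_k$, the pair $(v_k,d_k)$ minimizes, subject to its constraints, the sum of
$$H_y(w_k,p_k^+)\cdot d_k+H_u(w_k,p_k^+)\cdot v_k$$
and half the integrand of $Q$. The first term is nonnegative, because $\kappa>\tau$ where $\lambda>0$. The second is at least $-o(1)(1+|v_k|)$. Comparison with the feasible pair $(0,\lambda_kD_k)$ shows that $v,d\to0$ uniformly.

It follows that $\pi_y+\rho d>0$ where $\lambda>0$. One of the two inequalities is therefore active, and $d=\lambda D$ everywhere.

*Step 3: residuals.* Put $\sigma=\|v\|$. Since $|d|\le|\zeta|$, we have $\|\eta\|_\infty+\|\omega\|\le K\sigma$. Define
$$w^+=(x+\eta,(z^+)_+,u+v)=w+\omega+(0,b,0),\qquad b=(1-\lambda)D .$$
Note that $D=(\theta^+-\theta)z^+$, and that $\theta^+\ne\theta$ implies $|z|\le|\zeta|$. By (15), the function $(1-\lambda)(\theta^+-\theta)$ is supported on a set of measure at most $K(\sigma+h)$. So is $b$, and $|b|\le K\sigma$.

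Regard $(w^+,p^+,\theta^+)$ as a tuple with residuals $(r,q,e)$. Taylor's formula gives, pointwise,
$$|r|\le K(|\omega|^2+|b|),\qquad|\pi-H_w(w^+,p^+)|\le o(1)|\omega|+K|b| .$$
Consequently

$$\|r\|_1\le K\sigma(\sigma+h),\qquad\|\pi-H_w(w^+,p^+)\|=o(\sigma).\tag{18}$$

By (17) we may take $e=H_u(w^+,p^+)-\pi_u-Mv-\rho H_u^2v$. By (16), $q=q^1+G^T(q^2+q^3)$, where $\|q^1\|_1=o(\sigma)$ and

$$q^2=\rho\lambda(\theta^+-\theta)d,\qquad q^3=a\zeta/h-(1-\lambda)(\theta^+-\theta)\pi_y .\tag{19}$$

Hence $\|q\|_1\le K(\sigma+h)$, with $K$ independent of $M$ and of the sequence. Also $r,e\to0$ uniformly, so the new tuples form a vanishing sequence.

*Step 4: contraction.* Let $\hat u\in\mathcal C_h(t)$, with tuple $(\hat w,\hat p,\hat\theta)$. By Corollary 3.2, these tuples also form a vanishing sequence. Let $\Delta$ denote the new tuple minus this one, and put $\gamma=\|\Delta u\|$ and $\gamma_0=\|u-\hat u\|$. By (18), $\|\Delta x\|_\infty\le K\gamma+o(\sigma)$.

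Where a component of $\bar H_u$ is bounded away from zero, both controls lie on the same bound. Thus $|H_u^2\Delta u|\le o(1)|\Delta u|$, and pointwise

$$e\cdot\Delta u\le-Mv\cdot\Delta u+\big(o(1)|\omega|+K|b|\big)|\Delta u|.\tag{20}$$

Adding (7) for the two orders of the tuples gives
$$\frac\alpha2\gamma^2\le\langle e,\Delta u\rangle-\langle q,\Delta x\rangle+\langle\Delta p,r\rangle+K(h+\|r\|_1)^2 .$$
We have $\|\Delta p\|_\infty\to0$ and $2\langle v,\Delta u\rangle=\gamma^2+\sigma^2-\gamma_0^2$. With (18) and (20), this yields

$$\frac\alpha2\gamma^2+\frac M2(\gamma^2+\sigma^2-\gamma_0^2)\le|\langle q,\Delta x\rangle|+o(1)(\sigma+\gamma)^2+Kh^2 .\tag{21}$$

Case (i). By Step 3, $|\langle q,\Delta x\rangle|\le K_1(\sigma+h)\gamma+o(\sigma^2)+h^2$, with $K_1$ independent of $M$ and of the sequence. Take $M>4K_1^2/\alpha$ and use $K_1\sigma\gamma\le\frac\alpha8\gamma^2+2K_1^2\sigma^2/\alpha$. Then (21) gives
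$$\Big(\frac M2+\frac\alpha4\Big)\gamma^2\le\frac M2\gamma_0^2+Kh^2,$$
and so $\gamma\le\mu\gamma_0+Kh$.

Case (ii). The contact sets are null, so $\operatorname{meas}\{\theta^+\ne\theta\}\to0$ and $\|q^2\|_1=o(\sigma)$. It remains to treat $q^3$, which is supported near the fast crossings.

Fix a fast crossing $s_0\in(0,1)$ and drop the component index. Let $I$ be the union of the cells near $s_0$ on which $|z|\le\|\zeta\|_\infty+Kh$. This is an interval of length $O(\sigma+h)$. It contains the support of $q^3$ near $s_0$, and the single node $k$ there at which $\theta$ changes.

On $I$, the Cauchy–Schwarz inequality gives $\zeta=\zeta_k+o(\sigma)$. Moreover $(1-\lambda)\pi_y=(1-\lambda_k)\kappa_k+o(1)$, and consecutive values of $z$ differ by $h(|\dot z_k|+o(1))$. Counting the nodes at which $z$ lies between $0$ and $-\zeta_k$ gives
$$\int_I(\theta^+-\theta)=\frac{\zeta_k}{|\dot z_k|}+o(\sigma)+O(h).$$
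By the definition of $a_k$, the leading terms in (19) cancel, and
$$\int_Iq^3=o(\sigma)+O(h).$$
The same bound holds for $s_0=0$. There $\zeta_0=0$ gives $\zeta=o(\sigma)$ on $I$, so each term of $q^3$ satisfies it separately.

The oscillation of $\Delta x$ on $I$ is at most $K|I|^{1/2}\gamma+K\|r\|_1=o(\gamma+\sigma)$. Since $\|q^3\|_1\le K(\sigma+h)$, summation over the fast crossings gives
$$|\langle q,\Delta x\rangle|\le o(1)(\sigma+\gamma)^2+Kh(\gamma+h).$$
Insert this in (21) with $M=0$ and use $\sigma\le\gamma+\gamma_0$. We obtain $\gamma\le o(1)\gamma_0+Kh$.

*Step 5: the iterates remain close.* Monotonicity of $N_U$ gives
$$\big(H_u(w^+,p^+)-H_u(\hat w,\hat p)\big)\cdot\Delta u\le e\cdot\Delta u .$$
Combine this with (20), the bound $H_{uu}\succeq\frac\alpha2I$, and $v=\Delta u-(u-\hat u)$. With $\mu'=(M+\alpha/8)/(M+3\alpha/8)<1$, we find

$$\|\Delta u\|_\infty\le\mu'\|u-\hat u\|_\infty+K\big(\sigma+\|\Delta x\|_\infty+\|\Delta p\|_\infty\big).\tag{22}$$

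The vanishing sequence was arbitrary. So there are $\delta$, $h_0$ and $K$ such that every $\delta$-close input has a strictly convex QP and a uniformly bounded output, and satisfies (22) together with
$$\gamma\le\mu\gamma_0+Kh,\qquad\|\eta\|_\infty+\|q\|_1+\|e\|\le K(\sigma+h).$$

Fix this $\delta$. Consider $\delta$-close inputs with $h\to0$, $t\to\bar t$ and $\|u-u_t\|\to0$. Then $\gamma_0,\gamma,\sigma\to0$, and Lemma 2.1 gives $p^+\to\bar p$ uniformly. By (22), $\limsup\|u^+-u_t\|_\infty\le\mu'\delta$.

Choose $\mu''\in(\mu',1)$. After decreasing $h_0$, there is therefore an $\varepsilon>0$ such that every $\delta$-close input with $\|u-u_t\|\le2\varepsilon$ has a $\mu''\delta$-close output. By Corollary 3.2 we may also arrange that
$$\|u^+-u_t\|\le\mu\|u-u_t\|+(1-\mu)\varepsilon/2 .$$

Choose $\Delta t$ so that one parameter step moves $(u_t,p_t)$ by at most $(1-\mu'')\delta$ uniformly, and moves $u_t$ by at most $(1-\mu)\varepsilon/2$ in $L^2$. For small $\delta_0$, induction shows that $(u^j,p^j)$ is $\mu''\delta$-close at $t_j$, with $\|u^j-u_{t_j}\|\le\varepsilon$. Every input is thus $\delta$-close at the next parameter value, and (14) follows. $\square$

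## 5 Examples

### 5.1 Example 1

This example has a smooth solution path, but its discretizations on fine meshes have no continuous path of B-stationary points. With $b=(1+t)/18$, consider

$$\min\int_0^1\big(\tfrac12u^2-y\big)\,ds\quad\text{s.t.}\quad\dot z=1+u,\quad z(0)=b-1,\quad0\le y\perp y-z\ge0 .$$

**Continuous problem.** The control $u_t(s)=\min\{\sqrt b,1-s\}$ defines an extremal. Its only contact is a crossing at $s_0=1-\sqrt b$, where $\kappa=-1$ and $\dot z=1+\sqrt b$. Hence
$$\Omega(v)=\|v\|^2-\frac{\big(\int_0^{s_0}v\big)^2}{1+\sqrt b}\ge\frac{2\sqrt b}{1+\sqrt b}\|v\|^2\ge\frac13\|v\|^2 .$$
Assumption 1 holds, and case (ii) of Theorem 4.1 applies.

**Discrete problem.** Let $N>24$. At a C-stationary point, $u_k=h\sum_{l=k+1}^{N-1}\theta_l\ge0$, so $z_k$ is strictly increasing. If $z_k=0$ for some $k<N$, the two directional derivatives of the cost along $\pm u_0$ have a negative sum. A B-stationary point therefore has no biactive pair.

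Let $j$ be the number of indices $k<N$ with $z_k>0$. Then $j\ge1$, since $b>h$, and $u_k=\min\{jh,1-(k+1)h\}$. The sign conditions on $z_{N-j-1}$ and $z_{N-j}$ become

$$(jh)^2<b<(jh)^2+h(1+jh).\tag{23}$$

Conversely, every $j$ satisfying (23) gives a strict local minimizer with MPCC-LICQ and a positive definite reduced Hessian. Three conclusions follow.

1. Each branch exists on a $t$-interval of length less than $24h$, and distinct branches never meet. At least $N/24$ branches are needed to cover $[0,1]$. No method that traces continuous branches of B-stationary points can reach $t=1$.
2. The control is constant in $t$ on each branch, while $\partial_tu_t(0)=1/(36\sqrt b)\ge1/12$. The branch sensitivities do not converge to the true sensitivity.
3. Both multiples of $h$ in $[\sqrt b-2h,\sqrt b)$ satisfy (23), because $\sqrt b\le1/3$. The two controls are at least $h\sqrt{2/3}$ apart in $L^2$. So the term $Kh$ cannot be replaced by $o(h)$ in Corollary 3.2 or in (14).

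### 5.2 Example 2

The second example has a sliding arc. For $\xi\in[-\frac14,\frac14]$, consider

$$\min\int_0^1\big(\tfrac12u^2+2y-z\big)\,ds\quad\text{s.t.}\quad\dot z=u,\quad z(0)=\xi,\quad0\le y\perp y-z\ge0 .$$

With $T=\sqrt{2|\xi|}$, the solution is $z(s)=\frac12\operatorname{sign}(\xi)(T-s)_+^2$. It stays on the phase boundary throughout $[T,1]$, where $\theta=\frac12$.

The relations $p=-u$ and $\dot p=1-2\theta$ determine the multipliers. Moreover $\kappa=2$ and $\Omega(v)\ge\|v\|^2$. Case (i) of Theorem 4.1 thus applies, although the constraint is biactive on a whole interval. The path is not Lipschitz at $\xi=0$, since $\|u\|$ is proportional to $|\xi|^{3/4}$.

### 5.3 Discussion

In Example 1, every B-stationary point of the MPCC is regular, but the branches become shorter as the mesh is refined. The discrete solution moves with the parameter only by jumping between branches. The term $\Gamma$ records the average effect of these jumps, and a Hessian computed on a single branch omits it. The weights $a$ in (13) restore it. In Example 2, the relaxed constraints in (13) handle the sliding arc without any choice among the biactive pairs.

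## 6 Conclusion

For Euler discretizations of control problems with continuous, state-dependent phase changes, Assumption 1 confines the differences between nearby stationary points to the scale of the mesh. Above that scale, the MPCC can be followed with one convex QP per step, and the step size does not depend on the number of complementarity constraints.

The results are local, and the method does not return an exactly B-stationary point. With sliding or tangential switching we have proved only a linear rate. Hard state constraints, switching functions that depend on the control, discontinuous dynamics and higher order integrators are not covered.
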